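# A SHORT CONVERGENCE PROOF FOR THE INNER-OUTER APPROXIMATION OF CHANCE CONSTRAINED ELLIPTIC PDE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tracking-type optimal control of a linear elliptic PDE with random data, box constrained controls and pointwise chance constraints on a continuous state (CCPDE). We give a short proof of the theorem of Geletu, Hoffmann, Schmidt and Li on the norm convergence of the smoothing inner-outer approximation. The proof rests on one quadratic inequality, dominated convergence and a finite covering. It needs neither log-concavity nor Mosco convergence. If CCPDE is feasible, the solutions of the outer problems approach its solution set in norm. Under the measure zero and regularity conditions of those authors, so do the solutions of the inner problems. If the diffusion coefficient is the product of a spatial and a random factor, or if the constraint function is jointly convex, then all feasible sets, including the inner ones, are convex and the solutions are unique. These cases include those for which the original paper argues convexity. An example shows that uniqueness, which the printed theorem asserts without such a restriction, can fail for a general coefficient.

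**Mathematics Subject Classification.** 49J20, 90C15, 90C25.

*Keywords and phrases:* Chance constraints, elliptic PDE systems, smoothing, inner-outer approximation, norm convergence.

## 1. Introduction

Stationary heat conduction and diffusion are modeled by elliptic partial differential equations (PDEs), whose coefficients and sources are seldom known exactly. When such data are treated as random, the state becomes random too, and it is natural to require a bound on the state only with a prescribed probability. This leads to chance constrained PDE optimization problems (CCPDE). A survey of PDE optimization under uncertainty is given in [10].

The authors of [4] studied weak semicontinuity and convexity of chance constraints in infinite dimensions; see also [11]. Optimality conditions for joint chance constraints were derived in [5]. Approximations based on Taylor expansions, relaxation and Moreau envelopes were investigated in [3], [12] and [16], respectively. The inner-outer approximation, which encloses the probability between two smooth expectations, was introduced in [7, 8]. It was carried over to elliptic systems in [6] and applied to parabolic systems in [15].

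The main result of [6], Theorem 5.11, assumes a log-concave density, a measure zero property and a regularity condition. It makes two assertions.

- **(I)** Each outer problem has a unique solution, and these solutions converge in norm to the unique solution of CCPDE.
- **(II)** The same holds for the inner problems from some index on, provided that their feasible sets are convex from that index on.

The proof in [6] passes through several lemmas on convergence in probability, joint continuity and uniform convergence of the approximations, Prékopa's theorem [14], Mosco convergence [13] and a theorem of Borwein and Lewis [1]. We are not aware of another proof.

In this work, that chain is replaced by two observations. First, the quadratic lower bound for the objective function turns weak convergence of the approximate solutions into norm convergence, whether or not the feasible sets are convex. Second, in the cases for which [6] argues convexity, the constraint at a given point depends monotonically on a single linear functional of the control. It therefore describes a half-space, for every distribution and both before and after smoothing. In these cases we also obtain the convexity of the inner approximation, which was left open in ([6], Rem. 5.12).

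One point in the statement of (I) needs care. Convexity is argued in [6] for a coefficient that is constant or independent of the spatial variable (Prop. 3.6), and for a jointly convex constraint function (Thm. 4.10). These restrictions are not repeated in Theorem 5.11. We prove (I) under a condition that covers all of them. For a general coefficient we prove (II), as well as existence and convergence to the solution set in (I), and we show that the uniqueness in (I) is false. Feasibility, which is tacit in the original statement, is assumed explicitly.

Our tools are classical. Lemma 3.2 is the direct method together with the usual passage from weak to strong convergence, which also underlies [1, 13]. Weak closedness through convergence for each realization follows [4]. The covering argument is the one behind Dini's theorem, which [6] uses at the same place. The reduction of a single chance constraint with separated randomness to a linear inequality goes back to Charnes and Cooper [2] and is recalled for PDEs in ([11], Sect. 1.2). What we add is its application to the smoothed constraints, the resulting short proof, and the counterexample.

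Section 2 formulates the problem. Sections 3 and 4 collect the properties of the state, the objective function and the approximation functions. Section 5 proves the convergence theorem. Section 6 contains the counterexample, and Section 7 concludes.

## 2. Problem definition

Let $D\subset\mathbb R^n$, $n\ge2$, be bounded, open and convex, and let $D_c\subset\overline D$ be compact. The random parameter $\xi$ has distribution $Pr$ on $\Omega\subset\mathbb R^d$, and $E$ denotes the expectation. We write $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\rightharpoonup$ for the norm, the scalar product and weak convergence in $L^2(D)$.

Given $\rho>0$, $\alpha\in[0,1]$, $y_d\in H^1_0(D)$, $y_c\in C(D_c)$ and $u_a\le u_b$ in $L^2(D)$, we consider

$$(CCPDE)\qquad \min_u\ J(u):=E\big[\|y(u,\cdot,\xi)-y_d\|^2_{H^1_0(D)}\big]+\frac\rho2\|u\|^2 \tag{2.1}$$

$$\text{s.t.}\quad-\nabla\cdot(\kappa(x,\xi)\nabla y)=u+f_0(x,\xi)\ \text{ in }D,\qquad y|_{\partial D}=0, \tag{2.2}$$

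$$p(u,x):=Pr\{g(u,x,\xi)\le0\}\ge\alpha,\qquad x\in D_c, \tag{2.3}$$

$$u\in U:=\{u\in L^2(D)\mid u_a\le u\le u_b\}. \tag{2.4}$$

Here $y(u,\cdot,\xi)$ is the weak solution of (2.2) and $g(u,x,\xi):=y(u,x,\xi)-y_c(x)$. The feasible set is denoted by $\mathcal P$. The set $U$ is bounded, closed and convex, hence weakly sequentially compact.

The labels A1, A3, A5 and A6 below correspond to those of [6]. The following assumptions hold throughout.

**Assumption 2.1.**

- **A0** The functions $u_a$, $u_b$ and $f_0(\cdot,\xi)$, $\xi\in\Omega$, belong to $L^r(D)$ for some $r\in[2,\infty)$ with $r>n/2$.
- **A1** The coefficient $\kappa$ is measurable, and $0<\kappa_{min}\le\kappa\le\kappa_{max}<\infty$ on $D\times\Omega$.
- **A3** The source $f_0$ belongs to $L^2(\Omega;L^2(D))$.

**Remark 2.2.** For $n\le3$, A0 is no restriction, since one may take $r=2$. These are the dimensions in which the embedding $H^2(D)\subset C(\overline D)$, used in [6] to give a meaning to (2.3), is valid. For $n\ge4$, a source in $L^2(D)$ need not produce a continuous state, and A0 takes the place of that embedding.

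In ([6], Thm. 5.11), A3 is replaced by an assumption A4: the components of $\xi$ are independent and identically distributed with a continuous density, and $f_0=a_0+\sum_ka_k\xi_k$ with $a_k\in L^2(D)$. Since a log-concave density has finite second moments, the hypotheses of that theorem imply A3.

## 3. Properties of CCPDE

### 3.1. The PDE system

Let $T_\xi q\in H^1_0(D)$ be the weak solution of $-\nabla\cdot(\kappa(\cdot,\xi)\nabla y)=q$, so that $y(u,\cdot,\xi)=T_\xi(u+f_0(\cdot,\xi))$. We use two standard facts.

- By the Lax–Milgram theorem, $T_\xi:L^2(D)\to H_0^1(D)$ is linear and bounded, uniformly in $\xi$.
- For a bounded, measurable, uniformly positive coefficient on a bounded convex domain, and for $r>n/2$, the operator $T_\xi$ maps $L^r(D)$ boundedly into $C(\overline D)$ ([9], Thms. 8.16 and 8.29).

The second fact defines the point values in (2.3).

**Lemma 3.1.** *For $u\in U$, the function $g(u,x,\xi)$ is continuous in $x\in D_c$ and measurable in $\xi$. If $u_j\in U$ and $u_j\rightharpoonup u$, then $g(u_j,x,\xi)\to g(u,x,\xi)$ for all $x\in D_c$ and $\xi\in\Omega$.*

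*Proof.* Continuity in $x$ was just noted. The map $\xi\mapsto y(u,\cdot,\xi)\in H^1_0(D)$ is measurable, being the pointwise limit of its Galerkin approximations. Hence so is $\xi\mapsto y(u,x,\xi)$, the limit of the means of $y(u,\cdot,\xi)$ over $D\cap B(x,1/j)$.

Finally,
$$g(u,x,\xi)=(T_\xi u)(x)+g(0,x,\xi), \tag{3.1}$$
and $u\mapsto(T_\xi u)(x)$ is a bounded linear functional on $L^r(D)$. Since $U$ is bounded in $L^r(D)$ and $L^2(D)$ is dense in its dual, $u_j\to u$ weakly in $L^r(D)$. This gives the last claim. □

### 3.2. The objective function

The first term of $J$ is the squared norm of a continuous affine map from $L^2(D)$ into the Hilbert space $L^2(\Omega;H^1_0(D))$. Thus $J$ is continuous and differentiable, and expanding the squares gives
$$J(v)\ge J(u)+\langle J'(u),v-u\rangle+\frac\rho2\|v-u\|^2,\qquad u,v\in L^2(D). \tag{3.2}$$
If $u$ minimizes $J$ on a convex set $C$, the middle term is nonnegative for $v\in C$. Therefore
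$$\frac\rho2\|v-u\|^2\le J(v)-J(u),\qquad v\in C. \tag{3.3}$$
In particular, $J$ has at most one minimizer on a convex set.

All our existence and convergence statements come from the next lemma.

**Lemma 3.2.** *Let $C_1\supset C_2\supset\cdots$ be weakly sequentially closed subsets of $U$ with nonempty intersection $C$. Let $v_k\in C_k$ satisfy $\limsup_kJ(v_k)\le\inf_CJ$. Then $J$ attains its minimum on $C$, and $\operatorname{dist}(v_k,\operatorname{argmin}_CJ)\to0$.*

*Proof.* Any subsequence has a further subsequence with $v_k\rightharpoonup v$. The limit lies in every $C_j$, hence in $C$. Along this subsequence, (3.2) gives
$$0\le\frac\rho2\limsup_k\|v_k-v\|^2\le\limsup_kJ(v_k)-J(v)\le\inf_CJ-J(v)\le0.$$
So $v$ is a minimizer on $C$ and $v_k\to v$ in norm. As the initial subsequence was arbitrary, the claim follows. □

Taking a constant sequence of sets and a minimizing sequence shows that $J$ attains its minimum on every nonempty weakly sequentially closed subset of $U$.

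### 3.3. The structure behind convexity

The following condition is used only to obtain convexity and uniqueness.

**Assumption 3.3 (Separation). A7:** For each $x\in D_c$ there are a linear functional $\ell_x$ and numbers $c(x,\xi)\ge0$ such that
$$g(u,x,\xi)=c(x,\xi)\,\ell_x(u)+g(0,x,\xi),\qquad u\in U,\ \xi\in\Omega.$$

**Lemma 3.4.** *A7 holds in each of the following cases.*

1. *$\kappa(x,\xi)=\kappa_1(x)\kappa_2(\xi)$. This includes a constant $\kappa$ and a $\kappa$ independent of $x$.*
2. *$\Omega$ is convex and, for each $x\in D_c$, the function $g(\cdot,x,\cdot)$ is jointly convex on $L^r(D)\times\Omega$.*

*Proof.* Fix $\xi'\in\Omega$ and put $\ell_x(u):=(T_{\xi'}u)(x)$.

1. Here $T_\xi=\frac{\kappa_2(\xi')}{\kappa_2(\xi)}T_{\xi'}$ with a positive factor, so (3.1) has the required form.

2. Convexity at the midpoint of $(tu,\xi)$ and $(-tu,\xi')$ gives
$$2g\big(0,x,\tfrac{\xi+\xi'}2\big)\le t\,\big[(T_\xi u)(x)-\ell_x(u)\big]+g(0,x,\xi)+g(0,x,\xi')$$
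for all $t\in\mathbb R$. Hence the bracket vanishes, and A7 holds with $c=1$. □

## 4. The approximation functions

Let $h(s)=1$ for $s\ge0$ and $h(s)=0$ for $s<0$. We fix a function $\Theta:(0,1)\times\mathbb R\to\mathbb R$ with the following properties, which are implied by ([6], Assumption 4.1).

**Assumption 4.1.**

- **P1** $\Theta$ is bounded.
- **P2** $\Theta(\cdot,s)$ is nondecreasing for each $s$.
- **P3** $\Theta(\tau,\cdot)$ is continuous and nondecreasing for each $\tau$.
- **P4** $\inf_\tau\Theta(\tau,s)=h(s)$ for each $s$.

**Example 4.2.** The function used in [6, 7, 8] is
$$\Theta(\tau,s)=\frac{1+m_1\tau}{1+m_2\tau e^{-s/\tau}},\qquad m_1>0,\quad 0<m_2\le\frac{m_1}{1+m_1}.$$
It clearly satisfies P1 and P3, and it tends to $h(s)$ as $\tau\searrow0$. With $t=s/\tau$, the inequality $(1+t)e^{-t}\le1$ gives
$$\partial_\tau\log\Theta=\frac{m_1}{1+m_1\tau}-\frac{m_2(1+t)e^{-t}}{1+m_2\tau e^{-t}}>\frac{m_1}{1+m_1}-m_2\ge0.$$
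Hence P2 and P4 hold as well.

Define
$$\psi(\tau,u,x):=E[\Theta(\tau,g(u,x,\xi))],\qquad\varphi(\tau,u,x):=E[\Theta(\tau,-g(u,x,\xi))].$$

**Lemma 4.3.** *The functions $\psi$ and $\varphi$ are continuous in $x\in D_c$ and weakly sequentially continuous in $u\in U$, in each variable separately. As $\tau\searrow0$,*
$$\varphi(\tau,u,x)\searrow p(u,x),\qquad 1-\psi(\tau,u,x)\nearrow Pr\{g(u,x,\xi)<0\}\le p(u,x). \tag{4.1}$$

*Proof.* By P1, dominated convergence applies. The continuity statements then follow from P3 and Lemma 3.1. The limits follow from P2 and P4, since $E[h(-g)]=Pr\{g\le0\}$ and $1-E[h(g)]=Pr\{g<0\}$. □

## 5. The smoothing problems and the convergence of their solutions

The inner problem $(IA_\tau)$ and the outer problem $(OA_\tau)$ consist in minimizing $J$ over
$$\mathcal M(\tau):=\{u\in U\mid1-\psi(\tau,u,x)\ge\alpha\ \text{ for all }x\in D_c\}$$
and
$$\mathcal S(\tau):=\{u\in U\mid\varphi(\tau,u,x)\ge\alpha\ \text{ for all }x\in D_c\},$$
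respectively. The two remaining assumptions of [6] are needed only for the inner problems.

**Assumption 5.1.**

- **A5 (Measure zero property)** $Pr\{g(u,x,\xi)=0\}=0$ for all $u\in U$ and $x\in D_c$.
- **A6 (Regularity)** $\mathcal P$ is the norm closure of $\mathcal P^0:=\{u\in U\mid p(u,x)>\alpha\text{ for all }x\in D_c\}$.

**Proposition 5.2.**

1. *As $\tau$ decreases, $\mathcal M(\tau)$ increases and $\mathcal S(\tau)$ decreases. Moreover, $\mathcal M(\tau)\subset\mathcal P=\bigcap_{\tau'}\mathcal S(\tau')$, and all these sets are weakly sequentially closed.*
2. *Under A5, each $u\in\mathcal P^0$ belongs to $\mathcal M(\tau)$ for all sufficiently small $\tau$.*
3. *Under A7, the sets $\mathcal P$, $\mathcal M(\tau)$ and $\mathcal S(\tau)$ are convex.*

*Proof.*

1. The set relations follow from (4.1). The sets $\mathcal M(\tau)$ and $\mathcal S(\tau)$ are weakly sequentially closed by Lemma 4.3, and so is the intersection $\mathcal P$.

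2. The sets $\{x\in D_c\mid1-\psi(\tau,u,x)>\alpha\}$ are open in $D_c$ and increase as $\tau$ decreases. By (4.1) and A5, they cover $D_c$. Since $D_c$ is compact, one of them equals $D_c$.

3. Let $u,v$ belong to one of the three sets, let $w$ lie on the segment between them, and fix $x\in D_c$. After exchanging $u$ and $v$ if necessary, $\ell_x(w)\le\ell_x(u)$. Then $g(w,x,\xi)\le g(u,x,\xi)$ for all $\xi$. Each of $p$, $\varphi$ and $1-\psi$ is the expectation of a nonincreasing function of $g$. Hence $w$ satisfies the constraint at $x$, because $u$ does. □

We now fix a sequence $\tau_k\searrow0$ in $(0,1)$ and write $IA_k$ and $OA_k$ for the corresponding problems. The symbols $\hat u_k^*$ and $u_k^*$ denote arbitrarily chosen solutions of $IA_k$ and $OA_k$, and $X^*$ denotes the solution set of CCPDE.

**Theorem 5.3.** *Let Assumptions 2.1 and 4.1 hold, and let $\mathcal P\neq\emptyset$.*

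1. *CCPDE, every $OA_k$ and every feasible $IA_k$ have a solution, and $\operatorname{dist}(u_k^*,X^*)\to0$.*
2. *Under A5 and A6, $IA_k$ is feasible for all large $k$, and $\operatorname{dist}(\hat u^*_k,X^*)\to0$.*
3. *Under A7, the solutions in 1. are unique, and $u_k^*$ converges in norm to the solution $u^*$ of CCPDE. If A5 and A6 also hold, so does $\hat u_k^*$.*
4. *Let A5 and A6 hold, but not necessarily A7, and let $\mathcal M(\tau_k)$ be convex for all $k\ge k_0$. Then CCPDE and every feasible $IA_k$ with $k\ge k_0$ have a unique solution. Both $\hat u_k^*$ and $u^*_k$ converge in norm to the solution $u^*$ of CCPDE.*

*Proof.*

1. Existence follows from Lemma 3.2 and Proposition 5.2.1. Since $\mathcal P\subset\mathcal S(\tau_k)$, we have $J(u^*_k)\le\min_{\mathcal P}J$. Apply Lemma 3.2 with $C_k=\mathcal S(\tau_k)$, whose intersection is $\mathcal P$.

2. By A6, $\mathcal P^0$ is nonempty. By Proposition 5.2.2, each $u\in\mathcal P^0$ is feasible for $IA_k$ when $k$ is large. Hence
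$$\limsup_kJ(\hat u^*_k)\le\inf_{\mathcal P^0}J=\min_{\mathcal P}J,$$
where the equality uses A6 and the continuity of $J$. Since $\hat u_k^*\in\mathcal P$, Lemma 3.2 applies with $C_k=\mathcal P$.

3. Proposition 5.2.3 and (3.3) give uniqueness. Thus $X^*=\{u^*\}$, and 1. and 2. give the convergence.

4. The increasing union $\bigcup_{k\ge k_0}\mathcal M(\tau_k)$ is convex and lies between $\mathcal P^0$ and $\mathcal P$. By A6, its closure is $\mathcal P$, so $\mathcal P$ is convex. Again (3.3) gives uniqueness, and 1. and 2. give the convergence. □

**Remark 5.4.** Part 4 is assertion (II) of ([6], Thm. 5.11). By Lemma 3.4, part 3 contains assertion (I) in all the cases for which [6] argues convexity, and it does so without A5, A6 or log-concavity.

This includes a nonconstant coefficient $\kappa(\xi)$, as in the numerical example of [6]. For such a coefficient and $x\in D$, the functional $u\mapsto(T_\xi u)(x)$ depends on $\xi$. By the proof of Lemma 3.4.2, $g$ is then not jointly convex, so ([6], Thm. 4.10) does not cover this case.

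Under A7, the gap between the two approximations also bounds the error in the control.

**Corollary 5.5.** *Under the assumptions of Theorem 5.3 and A7, whenever $IA_k$ is feasible,*
$$\|u_k^*-u^*\|^2+\|\hat u_k^*-u^*\|^2\le\frac2\rho\big(J(\hat u_k^*)-J(u_k^*)\big).$$

*Proof.* Apply (3.3) on $\mathcal S(\tau_k)$ with $v=u^*$ and on $\mathcal P$ with $v=\hat u_k^*$, and add the two inequalities. □

## 6. An example without uniqueness

This section is not needed for Theorem 5.3. It shows that A7 cannot be omitted from part 3, even under all the printed hypotheses of ([6], Thm. 5.11).

**Proposition 6.1.** *There is a feasible problem CCPDE with $n=2$, smooth data, a log-concave density and a level $\alpha\in(0,1)$ that satisfies A1, A4, A5 and A6, and for which both CCPDE and $OA_\tau$, for all sufficiently small $\tau$, have more than one solution.*

*Proof.* We construct a rotation invariant problem with no radial solution.

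*The data.* Let $D$ be the unit disc, $D_c=\{0\}$ and $y_c=y_d=0$. We drop the argument $x=0$ from $g$, $p$ and $\varphi$. Let $\xi$ be uniformly distributed on $\Omega=(-1,1)^2$, and put
$$w_t(x):=2+x_1\cos\pi t+x_2\sin\pi t,\qquad\kappa(x,\xi):=w_{\xi_1}(x)^2\in[1,9].$$
Since $w_t$ is affine, the classical Liouville substitution gives $\nabla\cdot(w_t^2\nabla y)=w_t\Delta(w_ty)$. The Green function of the disc then yields
$$(T_\xi q)(0)=\langle G_{\xi_1},q\rangle,\qquad G_t(z):=\frac{\log(1/|z|)}{4\pi\,w_t(z)}>0.$$

The functions $G_t\in L^2(D)$ depend continuously on $t$ and are rotations of one another. Thus they have the same integral $\mu>0$ and the same orthogonal projection $\overline G$ onto the radial functions. Since $G_0$ is not radial, $\gamma:=\|\overline G\|<\|G_0\|$. Bounded functions are dense in $L^2(D)$, so we can choose $v\in L^\infty(D)$ and $\eta>0$ with
$$\|v\|<1,\qquad\langle G_0,v\rangle<-\gamma-3\eta.$$

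Put $B:=\|v\|_{L^\infty(D)}$, $U:=\{u\mid-B\le u\le B\}$ and $f_0(x,\xi):=(\gamma+\eta(2+\xi_2))/\mu$. Then A1 and A4 hold, and
$$g(u,\xi)=\langle G_{\xi_1},u\rangle+\gamma+\eta(2+\xi_2). \tag{6.1}$$
We have $g(v,\xi)<0$ whenever $|\xi_1|$ is small, so $p(v)>0$. Choose $\alpha\in(0,p(v))$, so that $v\in\mathcal P$. Since $\|v\|<1$, we can finally choose $\rho$ so large that $J(v)<\rho/2$.

*Verification of A5 and A6.* The function (6.1) is strictly increasing in $\xi_2$, so Fubini's theorem gives A5.

Since $\mathcal P$ is closed, A6 follows if every $u\in U$ with $p(u)=\alpha$ is a limit of points of $\mathcal P^0$. From $G_t>0$ we get $p(-B)\ge p(v)>\alpha$, so $u\ne-B$. Hence, for $s\in(0,1)$, the control $u_s:=u-s(u+B)\in U$ satisfies $g(u_s,\cdot)<g(u,\cdot)$ on $\Omega$.

Since $0<p(u)<1$, the open set $\{g(u,\cdot)>0\}$ is neither empty nor all of $\Omega$. It therefore has a boundary point in $\Omega$, and at that point $g(u_s,\cdot)<0=g(u,\cdot)$. Consequently, the open set $\{g(u_s,\cdot)<0<g(u,\cdot)\}$ is nonempty, which gives $p(u_s)>\alpha$. Letting $s\searrow0$ proves A6.

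*Non-uniqueness.* By P2 and P4, $\Theta(\tau,-\eta)<\alpha$ for all sufficiently small $\tau$. Fix such a $\tau$, and let $u$ solve CCPDE or $OA_\tau$. Since $v$ is feasible for both problems,
$$\tfrac\rho2\|u\|^2\le J(u)\le J(v)<\tfrac\rho2,$$
so $\|u\|<1$. If $u$ were radial, then $\langle G_t,u\rangle=\langle\overline G,u\rangle\ge-\gamma$, and (6.1) would give $g(u,\cdot)\ge\eta$. This would imply
$$p(u)\le\varphi(\tau,u)\le\Theta(\tau,-\eta)<\alpha,$$
contradicting feasibility. Hence $u$ is not radial.

Rotating the control has the same effect as rotating the state and shifting $\xi_1$ modulo $2$, and this shift preserves the distribution of $\xi$. Thus $U$, $J$, $p$ and $\varphi$ are invariant under rotations. Every rotation of $u$ is therefore a solution, and some rotation differs from $u$. □

The level $\alpha$ was chosen to suit the construction. The example makes no statement about levels close to $1$.

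## 7. Conclusions

For a feasible CCPDE with continuous states, the outer solutions approach the solution set in norm because the objective function is strongly convex and the feasible sets are nested and weakly sequentially closed. Under A5 and A6, a covering argument gives the same for the inner solutions. Convexity of the feasible sets is needed only for uniqueness. Under the separation condition A7, it follows from monotonicity alone, for the inner as well as the outer problems. For a general random coefficient uniqueness can fail, and convergence to the solution set is the statement that remains true.
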